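# Identification of the marked MAP arrival in an infinite-server queueing model $MMAP_k|G_k|\infty$ subject to catastrophes

Claude

*Autonomous unpublished manuscript*

An infinite-server queue with known service time distributions and Poisson catastrophes is studied. Customers arrive in a stationary marked Markovian arrival process (MMAP) with bounded batches and an unknown finite number of phases. It is asked whether the stationary queue size distribution, known as a function of the catastrophe rate, determines the law of the arrival process. A necessary and sufficient condition on the service time distributions is found. When it holds, every such MMAP is determined. When it fails, even the Poisson stream is not determined. For one type of customers, the condition holds for lognormal service and fails for phase-type, gamma, Pareto and lattice service. For Weibull service it holds exactly when the shape parameter is irrational.

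**Key words:** marked MAP, infinite-server queue, catastrophe, identifiability, iterated integral

**Introduction**

Infinite-server queues with Markovian arrivals are usually studied in the forward direction: the input is given and the queue size distribution is computed. Phase-type arrivals are treated in [2] and batch Markovian streams in [3]. Kerobyan, Covington, Kerobyan and Enakoutsa [1] add resource vectors and catastrophes. They show that under Poisson catastrophes the stationary distribution is a Laplace transform of the transient distribution of the model without catastrophes. Varying the catastrophe rate therefore reveals the queue size distribution at every single moment, though no joint distribution at two moments is observed. It is natural to ask whether this determines the arrival process.

Inverse problems for infinite-server queues are generally posed for other data. The output process of $GI|G|\infty$ is used in [4]. Correlations between successive observations of a network with Poisson input are used in [5]. Equivalence of two Markovian representations, when the whole law of the stream is given, is studied in [6,7]. Non-Poisson point processes with Poisson counts in every interval go back to Shepp (see [8]) and Moran [9].

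The closest results belong to control theory, since the basic differential equation of the queue is a bilinear system driven by the tail of the service time distribution. Constant inputs and single pulses do not identify bilinear systems [10], while generic smooth inputs do [11]. These results do not decide the question for a prescribed distribution such as the gamma or the lognormal. Their counterexamples are also not required to be arrival processes.

In this paper the question is reduced, for arbitrary service time distributions, to an exact condition of linear independence (Theorem 6). When the condition fails, we construct a non-Poisson MMAP for which the numbers of busy servers and served customers have, at each moment, exactly the same joint law as under Poisson input (Theorem 5). Section 6 decides the condition for the usual families of distributions.

We use the calculus of iterated integrals and its matrix realizations, due to Chen [12] and Fliess [13]; see [14] for the geometry of relations among such integrals. We also use an independence theorem of Deneufchâtel, Duchamp, Hoang Ngoc Minh and Solomon [15], and pole-counting arguments of Liouville type [16].

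## 1. Model Description

There are $K$ types of customers. A batch is a nonzero vector $h\in\mathbb Z_+^K$. We fix a finite set $C$ of batches which contains the unit vectors and is closed downwards: $0\ne k\le h\in C$ implies $k\in C$. The case $K=1$, $C=\{1\}$ is called *single arrivals*.

An MMAP is given by $m\times m$ matrices $D_0$ and $D_h$, $h\in C$. The off-diagonal entries of $D_0$ and all entries of the $D_h$ are nonnegative, and $D=D_0+\sum_hD_h$ is an irreducible generator. Some of the $D_h$ may vanish, and $m$ is arbitrary. The initial phase has the stationary distribution $\pi$, so that
$$\pi D=0,\qquad D\mathbf 1=0,\qquad \pi\mathbf 1=1 .$$
For $m=1$ and $D_h=\lambda_h$ we get the *Poisson stream* with batch rates $\lambda_h$.

Service starts on arrival. Service times are independent of each other and of the input. Let $g_r(u)$ be the probability that a service time of type $r$ exceeds $u$, and put
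$$g^k=\prod_{r=1}^K g_r^{k_r},\qquad \mathbf g=(g^k)_{k\in C}.$$
The system is empty at time $0$. In the model without catastrophes, $N(t)$ and $M(t)$ are the vectors of the numbers of customers in service at time $t$ and served by time $t$.

A catastrophe removes all customers and leaves the phase unchanged. Unless stated otherwise, catastrophes form an independent Poisson process of rate $\nu$. The limiting distribution of the queue size vector is then denoted by $P_\nu$.

## 2. The counting process

**Theorem 1.** (a) Two MMAPs have the same law if and only if the numbers $\pi\,p(D_0,(D_h))\,\mathbf 1$ agree for all noncommutative polynomials $p$.

(b) For $z_1,z_2\in[0,1]^K$ put
$$f_h(u)=\prod_{r=1}^K\big[z_{2r}+(z_{1r}-z_{2r})g_r(u)\big]^{h_r}.\tag{1}$$
Then $\mathsf E\,z_1^{N(t)}z_2^{M(t)}=\pi\Phi(t)\mathbf 1$, where
$$\Phi'(t)=\Big[D_0+\sum_hf_h(t)D_h\Big]\Phi(t),\qquad\Phi(0)=I.\tag{2}$$

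Both parts are known (see [1,3,6]). Differential equations with measurable coefficients are understood almost everywhere.

**Proof.** Consider the event that exactly $n$ batches $h^1,\dots,h^n$ arrive in $[0,t]$, with ages $u_1<\dots<u_n$ at time $t$. Its density is
$$\pi e^{D_0(t-u_n)}D_{h^n}e^{D_0(u_n-u_{n-1})}\cdots D_{h^1}e^{D_0u_1}\mathbf 1 .$$
These densities determine the law and are determined by it. Their derivatives in the gaps, taken at zero, are the numbers in (a) for all monomials $p$. For (b), multiply the density by $\prod_i f_{h^i}(u_i)$, integrate and sum. The result is the variation-of-constants series for (2). ∎

## 3. Iterated integrals

An *exponential polynomial* is a finite sum of products of a polynomial and the exponential of a linear function, with complex coefficients. Let $\mathcal E_n$ be the space of real-valued exponential polynomials on $\mathbb R^n$, and $\mathcal E=\mathcal E_1$. The space $\mathcal E_n$ is invariant under affine changes of variables and is spanned by products of elements of $\mathcal E$.

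Let $X$ be a finite set. An *input* is a family $f=(f_x)_{x\in X}$ of bounded measurable real functions on $[0,\infty)$. A *form* $F$ is a finite collection of kernels $\kappa_{x_1\dots x_n}\in\mathcal E_{n+1}$, $n\ge0$. It acts on inputs by
$$F[f](t)=\sum_{n\ge0}\ \sum_{x_1,\dots,x_n}\ \int\limits_{0<u_1<\dots<u_n<t}\kappa_{x_1\dots x_n}(u_1,\dots,u_n,t)\prod_{i=1}^nf_{x_i}(u_i)\,du .\tag{3}$$
The form is nonzero if some kernel is nonzero. Its *degree* is the largest $n$ for which this happens.

Splitting a product of simplices into simplices shows that $F[f]\,G[f]$ is again the action of a form. By integrating the kernels, so is $\int_0^tF[f](s)\,ds$.

**Definition.** A *relation* for $f$ is a nonzero form $F$ with $F[f](t)=0$ for all $t\ge0$. An input with no relation is *free*.

We use the following result [15, Theorem 1]. Let $\mathbb K\supset\mathbb C$ be a field of meromorphic functions on $\operatorname{Re}u>0$, closed under differentiation. Let $\omega_1,\dots,\omega_l\in\mathbb K$, and suppose that no nontrivial $\mathbb C$-linear combination of them is the derivative of an element of $\mathbb K$. Let $I_w$ be meromorphic functions, indexed by words in $1,\dots,l$, with $I_\emptyset=1$ and $I_{wi}'=\omega_iI_w$. Then the $I_w$ are linearly independent over $\mathbb K$.

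This gives a test. Suppose that the $f_x$ extend holomorphically to the half-plane, that $\mathbb K$ contains $\mathcal E$ and the $f_x$, and that for complex exponential polynomials $p_x$
$$y\in\mathbb K,\quad y'=\sum_xp_xf_x\quad\Longrightarrow\quad\text{all }p_x=0.\tag{4}$$
Then $f$ is free. Indeed, expand the kernels of $F$, in the variables $u_i$, in a finite linearly independent set $\{\phi_j\}\subset\mathcal E$. Then $F[f]=\sum_wq_wI_w$, where $q_w\in\mathcal E$ and the $I_w$ are the iterated integrals of the functions $\phi_jf_x$. If $F[f]=0$, all $q_w$ vanish, and so $F=0$.

Let $\mathbb M$ be the field of functions meromorphic in the whole plane. We treat two cases together:

- the *power case*: $v=u^\alpha$ with $\alpha>0$ irrational, and $\eta=v$;
- the *logarithmic case*: $v=(\log u-\mu)/\sigma$ with $\mu$ real and $\sigma>0$, and $\eta=v^2/2$.

In both cases $v$ has infinitely many branches, so it is transcendental over $\mathbb M$. The field $\mathbb M(v)$ is closed under differentiation, and $\eta'=a_0v$ with $0\ne a_0\in\mathbb M$.

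**Lemma 1.** If $r\in\mathbb M(v)$, $0\ne a\in\mathbb M$ and $r'+avr\in\mathbb M$, then $r=0$.

**Proof.** Let $r\neq0$, and let $\deg$ denote the degree in $v$ of the numerator minus that of the denominator. Since $\deg r'\le\deg r$, the function $r'+avr$ has degree $\deg r+1$. Hence $\deg r=-1$, and $r$ has a pole of some order $j\ge1$ at a monic irreducible $q\in\mathbb M[v]$.

If $q\nmid q'$, then $r'$, and hence $r'+avr$, has a pole of order $j+1$ at $q$. This is impossible, so $q\mid q'$.

In the logarithmic case $\deg q'<\deg q$, so $q'=0$. Then $q$ is a constant function, contrary to the transcendence of $v$.

In the power case, with $d=\deg q$, comparison of leading coefficients gives $q'=(d\alpha/u)q$. So $q/v^d$ is constant, and $q=v$. Write $r=bv^{-j}+\cdots$ in increasing powers of $v$, with $0\ne b\in\mathbb M$. The coefficient of $v^{-j}$ in $r'+avr$ is $b'-j\alpha b/u$. It is nonzero because $bv^{-j}$ is not constant. This is again a contradiction. ∎

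**Lemma 2.** Let $c_1,\dots,c_n$ be distinct nonzero real numbers and $\mathbb L=\mathbb M(v,e^{-c_1\eta},\dots,e^{-c_n\eta})$. If $y\in\mathbb L$ and $y'=\sum_ip_ie^{-c_i\eta}$ with $p_i\in\mathbb M$, then all $p_i=0$.

**Proof.** For $r\in\mathbb M(v)$ we have
$$(re^{-c\eta})'=(r'-ca_0vr)e^{-c\eta}.\tag{5}$$
The functions $e^{-c\eta}$, $c\in\mathbb R$, are linearly independent over $\mathbb M(v)$. Otherwise take a shortest linear dependence, divide it by one of its terms and differentiate. By (5) and Lemma 1 the result is a shorter nontrivial dependence.

Let $b_1,\dots,b_l$ be a $\mathbb Z$-basis of the group generated by the $c_i$. The functions $\theta_j=e^{-b_j\eta}$ are then algebraically independent over $\mathbb M(v)$ and generate $\mathbb L$ over it. Expand the elements of $\mathbb L$ as iterated Laurent series in $\theta_1,\dots,\theta_l$. Termwise differentiation by (5) is a derivation. It agrees with ordinary differentiation on the generators, and hence on $\mathbb L$. So the coefficient $r$ of $e^{-c_i\eta}$ in $y$ satisfies $r'-c_ia_0vr=p_i$. Lemma 1 gives $r=0$, and hence $p_i=0$. ∎

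**Theorem 2.** The following inputs are free:

(a) $f_x(u)=\exp(-c_xu^\alpha)$, where $\alpha>0$ is irrational and the $c_x>0$ are distinct;

(b) $(g,g^2,\dots,g^n)$, where $g$ is the tail of a lognormal distribution;

(c) the single function $g(u)=1/(1+cu^\alpha)$, where $c>0$ and $\alpha>0$ is irrational.

**Proof.** (a) Condition (4) is Lemma 2 in the power case.

(b) Take the logarithmic case and $\mathbb L=\mathbb M(v,e^{-\eta})$. Since $g'=-e^{-\eta}/(\sigma u\sqrt{2\pi})$, Lemma 2 shows that
$$pg'\ \text{ has no primitive in }\mathbb L\ \text{ for }0\ne p\in\mathbb M.\tag{6}$$
The function $g$ is transcendental over $\mathbb L$. Otherwise differentiation of its minimal equation $g^d+q_{d-1}g^{d-1}+\dots=0$ gives $dg'+q_{d-1}'=0$, contrary to (6).

Let $y\in\mathbb K=\mathbb L(g)$ and $y'=\sum_{k=1}^np_kg^k\ne0$, with $p_k$ as in (4). For monic irreducible $q\in\mathbb L[g]$, the derivative $q'$ is nonzero and has smaller degree. A pole of $y$ at $q$ would therefore give a pole of $y'$. Hence $y=\sum_{j=0}^dy_jg^j$ with $y_j\in\mathbb L$, $d\ge1$ and $y_d\ne0$. Put $p_k=0$ for $k=0$ and for $k>n$. Comparing coefficients gives
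$$y_d'=p_d,\qquad y_{d-1}'+d\,y_dg'=p_{d-1}.$$
By the first equation $y_d$ is entire. Since $p_{d-1}$ has an entire primitive, the second equation contradicts (6). So (4) holds.

(c) Take $\mathbb K=\mathbb M(v)$ in the power case. The polynomial $q=v+1/c$ does not divide $q'$. At $q$, a derivative therefore has either no pole or a pole of order at least two. But $pg$ has a simple pole there whenever $p\ne0$. So (4) holds. ∎

By (a), every $X$ admits a free input $f^*$ which is analytic on $(0,\infty)$. For $F\ne0$, the function $F[f^*]$ is analytic there and not identically zero. In particular, a product of nonzero forms is nonzero.

A relation concerns one input and integrals starting at time $0$. The next theorem turns it into a single identity valid for all time shifts and all affine images of the input.

**Theorem 3.** Let $R$ be a finite-dimensional space of forms. There is a nonzero form $G$ such that
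$$G[Lf(s+\cdot)+c](t)=0\tag{7}$$
for every input $f$ having a relation in $R$, all $s,t\ge0$, every real $X\times X$ matrix $L$ and every $c\in\mathbb R^X$.

**Proof.** *Shifts.* Choose $n$ and a finite-dimensional translation-invariant space $W\subset\mathcal E$ such that $R\subset R_1$. Here $R_1$ consists of the forms of degree at most $n$ whose kernels lie in the tensor powers of $W$.

Let $F\in R$ be a relation for $f$. In $F[f](s+t)$, split each simplex according to the number of variables smaller than $s$. Integrate these variables out and translate the others by $s$. This gives
$$0=F[f](s+t)=F_s[f(s+\cdot)](t),\qquad F_s\in R_1 .$$
The kernels of $F_s$ in degree $\deg F$ are translates of those of $F$, so $F_s\ne0$.

*Affine maps.* For $H\in R_1$, expand the products in $H[L'\varphi+c']$ and integrate out the variables which carry a constant factor. We obtain a form $H_{L',c'}$ such that $H[L'\varphi+c']=H_{L',c'}[\varphi]$ for all inputs $\varphi$. It is linear in $H$ and polynomial of degree at most $n$ in $(L',c')$. Hence all these forms lie in one finite-dimensional space $R_2$.

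The kernels of highest degree are transformed by a tensor power of the transpose of $L'$. So $H_{L',c'}\ne0$ if $H\ne0$ and $L'$ is invertible. For invertible $L$, take $H=F_s$, $L'=L^{-1}$ and $c'=-L^{-1}c$. We conclude that $\varphi=Lf(s+\cdot)+c$ has a relation in $R_2$.

*Elimination.* Let $F_1,\dots,F_l$ be a basis of $R_2$. The Gram determinant
$$G[\varphi](t)=\det\Big\|\int_0^tF_i[\varphi](u)\,F_j[\varphi](u)\,du\Big\|_{i,j=1}^l$$
is the action of a form. It vanishes whenever $\varphi$ has a relation in $R_2$. This proves (7) for invertible $L$, and by continuity for all $L$.

Finally, the functions $F_i[f^*]$ are linearly independent on $(0,1)$, by freeness and analyticity. So $G[f^*](1)>0$ and $G\ne0$. ∎

## 4. Model Analysis

In this section there are no catastrophes, and $X=C$.

**Theorem 4.** Let $\mathbf g$ be free. If two MMAPs give the same law of $N(t)$ for each $t\ge0$, then they have the same law.

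**Proof.** In (1) put $z_{2r}=1$ and $z_{1r}=1+\zeta_r$. The matrix in (2) becomes
$$D+\sum_{k\in C}\zeta^kg^k(t)U_k,\qquad U_k=\sum_{h\ge k}\prod_r\binom{h_r}{k_r}D_h .$$
Expand the solution around $D$, using $\pi e^{Dt}=\pi$ and $e^{Dt}\mathbf 1=\mathbf 1$. For a multi-index $j\ne0$, the coefficient of $\zeta^j$ in $\pi\Phi(t)\mathbf 1$ is the finite sum
$$\sum_n\sum_{k^1+\dots+k^n=j}\ \int\limits_{0<u_1<\dots<u_n<t}\pi U_{k^n}e^{D(u_n-u_{n-1})}\cdots e^{D(u_2-u_1)}U_{k^1}\mathbf 1\ \prod_ig^{k^i}(u_i)\,du .$$
This is a form applied to $\mathbf g$. By freeness, the two MMAPs have the same kernels.

Differentiating the kernels in the gaps shows that $\pi W\mathbf 1$ is the same for both MMAPs, for every word $W$ in $D$ and the $U_k$ which begins and ends with some $U_k$. If $W$ begins or ends with $D$, both values are zero. The passage from $(D_0,D_h)$ to $(D,U_k)$ is a triangular invertible linear substitution which does not depend on the MMAP. Theorem 1(a) completes the proof. ∎

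**Theorem 5.** Let $R$ be a finite-dimensional space of forms, and let $\lambda_h>0$, $h\in C$. There is an MMAP with batch rates $\lambda_h$ which is not a Poisson stream and has the following property. For all service time distributions such that $\mathbf g$ has a relation in $R$, and all $t\ge0$,
$$\mathsf E\,z_1^{N(t)}z_2^{M(t)}=\exp\int_0^t\sum_h\lambda_h\big(f_h(u)-1\big)\,du,\tag{8}$$
with $f_h$ given by (1). Thus $(N(t),M(t))$ has the same law as under the Poisson stream.

**Proof.** *Matrix representation.* Take $G$ from Theorem 3. There are real $d\times d$ matrices $A_0,A_h$, a row $a$ and a column $b$ such that, for every input $\varphi$,
$$G[\varphi](t)=a\Psi_\varphi(t)b,\qquad\Psi_\varphi'=\Big[A_0+\sum_h\varphi_hA_h\Big]\Psi_\varphi,\quad\Psi_\varphi(0)=I.\tag{9}$$

By taking direct sums, it suffices to show this for one term of (3) with kernel $p_0(u_1)p_1(u_2-u_1)\cdots p_n(t-u_n)$. Write $p_i(u)=a_ie^{J_iu}b_i$ with real matrices, and put $A_0=\operatorname{diag}(J_0,\dots,J_n)$. Let $A_h$ have the block $b_ia_{i-1}$ in position $(i,i-1)$ whenever $x_i=h$, and zeros elsewhere. Let $a$ have last block $a_n$ and let $b$ have first block $b_0$, their other blocks being zero. Variation of constants gives (9).

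Since $G[f^*]\not\equiv0$, we have $aWb\ne0$ for some, possibly empty, product $W$ of the matrices $A_0,A_h$.

*Construction.* For $\varepsilon,\rho>0$ define matrices of size $m=d+1$ by
$$\hat D_h=\begin{pmatrix}\lambda_h&\varepsilon a\\ \varepsilon b&\varepsilon A_h\end{pmatrix},\qquad
\hat D=\begin{pmatrix}0&0\\0&A_0+\varepsilon\sum_hA_h-\rho I\end{pmatrix},\qquad\hat D_0=\hat D-\sum_h\hat D_h .$$
Let $S$ have first column $\mathbf 1$, and let its other columns form a basis of the vectors with zero sum. The first row of $S^{-1}$ is then $\pi=(1/m,\dots,1/m)$. Put $D_h=S\hat D_hS^{-1}$ and $D_0=S\hat D_0S^{-1}$. Then $D\mathbf 1=0$, $\pi D=0$ and $\pi D_h\mathbf 1=\lambda_h$.

We have $D_h=\lambda_h\mathbf 1\pi+O(\varepsilon)$, and $D_h$ does not depend on $\rho$. Fix $\varepsilon$ so small that all entries of all $D_h$ are positive. Next, $D_0$ is the sum of $\rho(\mathbf 1\pi-I)$ and a matrix independent of $\rho$. Fix $\rho$ so large that its off-diagonal entries are positive. We have obtained an MMAP.

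*Proof of (8).* Put $\psi=\sum_h\lambda_h(f_h-1)$ and $\chi=\sum_h(f_h-1)$. By Theorem 1(b), the left side of (8) equals $y_0(t)$, where
$$y_0'=\psi y_0+\varepsilon\chi\,ay_1,\qquad y_1'=\varepsilon\chi y_0\,b+\Big[A_0-\rho I+\varepsilon\sum_hf_hA_h\Big]y_1,$$
with $y_0(0)=1$ and $y_1(0)=0$. Solving the second equation and using (9), we get
$$ay_1(t)=\varepsilon\int_0^te^{-\rho(t-s)}\,G[\varepsilon f(s+\cdot)](t-s)\,\chi(s)y_0(s)\,ds .$$
Since $C$ is closed downwards, (1) shows that $\varepsilon f=L\mathbf g+c$ for some constant $L$ and $c$. By (7) the integrand vanishes. Hence $y_0'=\psi y_0$, which is (8).

*The stream is not Poisson.* Put $V_0=\hat D$ and $V_h=\hat D_h-\lambda_hI$. If the stream were Poisson, its rates would be $\lambda_h$. By Theorem 1(a), every nonempty product of the $V_i$ would then have upper left entry zero.

The lower right blocks $\bar V_i$ of the $V_i$ generate the same unital algebra as $A_0,A_h$. So there is a shortest product $W=\bar V_{i_1}\cdots\bar V_{i_n}$, $n\ge0$, with $aWb\ne0$. For any $h\in C$, expand the upper left entry of $V_hV_{i_1}\cdots V_{i_n}V_h$ as a sum over sequences of block indices.

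Each $V_i$ has upper left entry zero, so a nonzero term must move to the second block at its first step. A term which returns to the first block before its last step contains a factor $aW'b$ with $W'$ shorter than $W$, and therefore vanishes. The only remaining term is $\varepsilon^2aWb\ne0$. ∎

**Remark.** Formula (7) of [1] writes the solution of (2) as the exponential of the integral of the coefficient matrix. This is valid when the matrices commute, but it fails in general, even after multiplication by $\pi$ and $\mathbf 1$.

To see this, take single arrivals and a stream given by Theorem 5 for exponential service, which has a relation by Theorem 7 below. Putting $z_1=z_2=z$ in (8) gives $\pi e^{t(D_0+zD_1)}\mathbf 1=e^{\lambda t(z-1)}$. The exponential formula would then yield (8) for every service time distribution. For the lognormal one this contradicts Theorems 2 and 4.

## 5. MMAP|G|∞ model with catastrophes

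The input is stationary and independent of the catastrophes. Conditioning on the time since the last catastrophe gives, as in formula (22) of [1],
$$P_\nu(n)=\nu\int_0^\infty e^{-\nu t}\,\mathsf P(N(t)=n)\,dt.\tag{10}$$

**Theorem 6.** Fix $C$ and arbitrary service time distributions. Let $\mathcal N\subset(0,\infty)$ have an accumulation point in $(0,\infty)$, and let $\lambda_h>0$, $h\in C$. The following statements about MMAPs with batches in $C$ are equivalent.

(a) Any two MMAPs with the same $P_\nu$ for all $\nu\in\mathcal N$ have the same law.

(b) Any MMAP with the same $P_\nu$, $\nu\in\mathcal N$, as the Poisson stream with rates $\lambda_h$ has the law of that stream.

(c) The input $\mathbf g$ is free.

**Proof.** Assume (c). The right side of (10) is analytic for $\operatorname{Re}\nu>0$, so its values on $\mathcal N$ determine it. The function $t\mapsto\mathsf P(N(t)=n)$ is continuous by Theorem 1(b), so it is determined by its Laplace transform. Theorem 4 now gives (a).

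Clearly (a) implies (b).

If (c) fails, apply Theorem 5 with $R$ spanned by a relation for $\mathbf g$. By (8) and (10), the resulting stream violates (b). ∎

**Remark.** When (c) fails, the other quantities studied in [1] do not restore identification at a single moment. Resource vectors are independent of arrivals and service times, so (8) also fixes the joint law of the accumulated and served resources. Conditioning on the last catastrophe extends this to any catastrophe process independent of arrivals and services, with served customers counted from the last catastrophe. The same argument applies state by state in a semi-Markov environment, provided each jump empties the system and starts a fresh stationary stream.

## 6. Particular service time distributions

A relation for one tail $g_r$ is also a relation for $\mathbf g$. Negative results therefore need only be proved for a single function $g$.

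**Theorem 7.** Suppose that finitely many points divide $(0,\infty)$ into open intervals, on each of which $g$ is smooth and satisfies an equation
$$\sum_{j=0}^dp_j\,g^{(j)}=0,\qquad p_j\in\mathcal E\ \text{ not all zero}.\tag{11}$$
The equation may depend on the interval. Then $g$ has a relation. If there are at most $d$ intervals and the $p_j$ are polynomials of degree at most $d$, the relation can be chosen in a finite-dimensional space depending only on $d$.

**Proof.** Fix one interval $J$ and put $\Lambda q=\sum_j(-1)^j(p_jq)^{(j)}$. For a polynomial $q$, integration by parts inside $J$ gives
$$\int_0^t(\Lambda q)\,g\,du=c_q+\sum_{j<d}r_{q,j}(t)g^{(j)}(t),\qquad t\in J,$$
where $c_q$ is a constant and $r_{q,j}\in\mathcal E$.

The kernel of $\Lambda$ on polynomials has dimension at most $d$. So there are polynomials $q_0,\dots,q_d$ of degree at most $2d$ for which the $\Lambda q_i$ are linearly independent. The $d+1$ rows $(r_{q_i,j})_{j<d}$ are linearly dependent over the integral domain $\mathcal E$. By Cramer's rule, the coefficients $\beta_i$ of a nontrivial dependence can be taken to be signed minors or zeros. Then
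$$\sum_i\beta_i(t)\Big(\int_0^t(\Lambda q_i)\,g\,du-c_{q_i}\Big)=0,\qquad t\in J.$$
This form is nonzero, because its kernel $\sum_i\beta_i(t)\Lambda q_i(u)$ is nonzero.

The product of these forms over all intervals is nonzero. Its action on $g$ vanishes outside finitely many points, and by continuity everywhere. Under the additional assumption, its degree and the polynomial degrees of its kernels are bounded in terms of $d$. ∎

We say that the service time distributions *identify the input* if the statements of Theorem 6 hold.

**Corollary 1.** Let $K=1$ and $C=\{1,\dots,n\}$.

| Service time distribution | Identifies the input |
|---|---|
| lognormal | always |
| Weibull, $g=\exp(-cu^\alpha)$ | if and only if $\alpha$ is irrational |
| log-logistic, $g=1/(1+cu^\alpha)$ | if and only if $\alpha$ is irrational and $n=1$ |
| phase-type, gamma, Pareto, inverse Gaussian, Gompertz, uniform, deterministic | never |
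| any distribution on $\{0,\delta,2\delta,\dots\}$ | never |

For $K$ types with $g_r=\exp(-c_ru^\alpha)$ and irrational $\alpha$, the input is identified if and only if the numbers $\sum_rk_rc_r$, $k\in C$, are distinct.

**Proof.** All positive statements follow from Theorems 2 and 6. If two of the numbers $\sum_rk_rc_r$ coincide, then $\int_0^t(g^k-g^{k'})\,du=0$ is a relation.

A phase-type tail satisfies (11) with constant coefficients. The Gompertz tail satisfies $g'=-ce^{bu}g$. Gamma, Pareto, inverse Gaussian and uniform densities have rational logarithmic derivatives inside their supports. A tail is locally constant outside the support, which also settles the deterministic case. For $\alpha=p/q$, all derivatives of a Weibull or log-logistic tail lie in $\mathbb R(u^{1/q})\,g$, which has finite dimension over $\mathbb R(u)$. Theorem 7 applies in all these cases.

Every log-logistic tail satisfies $ug'=-\alpha g+\alpha g^2$. Integrating $(u^2g)'$ and $(ug)'$ gives
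$$\int_0^tu\big[(2-\alpha)g+\alpha g^2\big]du=t\int_0^t\big[(1-\alpha)g+\alpha g^2\big]du,$$
which is a relation when $n\ge2$.

In the lattice case put $\omega=2\pi/\delta$. For integers $k\ge1$ we have $\int_0^t\cos(k\omega u)g(u)\,du=g(t)\sin(k\omega t)/(k\omega)$. The cases $k=1,2$ give the relation
$$\int_0^t(\cos2\omega u-\cos\omega t\,\cos\omega u)\,g(u)\,du=0.\qquad∎$$

**Corollary 2.** For single arrivals and every $\lambda>0$, there is one non-Poisson MAP of rate $\lambda$ with the following property. For every gamma, Pareto, inverse Gaussian, uniform or deterministic service time distribution, and every $t$, the variables $N(t)$ and $M(t)$ are independent and Poisson.

**Proof.** All these tails satisfy the additional assumption of Theorem 7 with $d=3$. Apply Theorem 5 to the corresponding space $R$. For single arrivals, (8) is the generating function of two independent Poisson variables. ∎

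**Remark.** For single arrivals and a given phase-type distribution with $d$ phases, $2d+5$ arrival phases suffice. In particular, seven suffice for exponential service.

Indeed, there is a polynomial $Q$ of degree $d+1$ such that $Q(\partial_u)$ annihilates the constants and all shifts of $g$. By integration by parts, (7) holds for the nonzero form of degree one with kernel $Q(-\partial_u)\big[u^{d+1}(t-u)^{d+1}\big]$. This kernel has degree at most $d+1$ in each of $u$ and $t-u$. So (9) holds with $A_0$ made of two nilpotent Jordan blocks of size $d+2$, coupled by one off-diagonal block of $A_1$.

The last theorem shows that identification can fail only for very regular distributions.

**Theorem 8.** For single arrivals, suppose that the service time distribution does not identify the input. Then every open interval in $(0,\infty)$ contains a subinterval on which $g$ is analytic and satisfies a nontrivial algebraic differential equation.

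**Proof.** For a form $H$, let $\partial H$ be obtained by differentiating its kernels in $t$. Let $TH$ be obtained by dropping the kernel of degree zero and replacing each kernel $\kappa(u_1,\dots,u_j,t)$, $j\ge1$, by $\kappa(u_1,\dots,u_{j-1},t,t)$. Almost everywhere,
$$\frac{d}{dt}H[g]=(\partial H)[g]+g\,(TH)[g].\tag{12}$$

Fix an interval. By Theorem 6, $g$ has a relation. So we may choose a nonzero form $F$ of least degree such that $F[g]$ vanishes on some open subinterval $J$. This degree is at least one, since a nonzero element of $\mathcal E$ vanishes on no interval.

The highest kernel of $F$ is analytic and nonzero, so $T\partial^iF\ne0$ for some $i$. Take the least such $i$ and put $H=\partial^iF$. Repeated use of (12) gives $H[g]=0$ on $J$. The nonzero form $TH$ has smaller degree than $F$. Hence the continuous function $(TH)[g]$ has no zeros on some subinterval $J'\subset J$. By (12) and the right-continuity of $g$,
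$$g=-(\partial H)[g]\big/(TH)[g]\quad\text{on }J'.$$

The right side is a rational function of finitely many exponential polynomials and finitely many iterated integrals $I_w$ of functions $\phi_jg$, $\phi_j\in\mathcal E$. Take the set of words closed under prefixes. Substituting for $g$ in $I_{wj}'=\phi_jgI_w$ gives a closed analytic system of differential equations on $J'$. So the $I_w$ and $g$ are analytic there. Moreover, $g$ and all its derivatives lie in one finitely generated field over $\mathbb R$, so they are algebraically dependent. ∎

Thus, for single arrivals, any service time distribution identifies the input once it is mixed, with arbitrarily small weight, with a distribution whose atoms are dense in some interval.

## Conclusion

For known service time distributions, the stationary queue size distributions under Poisson catastrophes of varying rate either determine every stationary finite-phase MMAP with batches in a given finite set, or fail to determine even the Poisson stream. The first case occurs exactly when the family $\mathbf g$ of products of service tails is free. For one type of customers, lognormal service and Weibull service with irrational shape belong to the first case. Phase-type service always belongs to the second, so identifiability is lost under every phase-type approximation.

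The results concern exact distributions. Stability of the reconstruction and estimation from finite samples are not treated here.
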